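\documentclass[12pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\con}{\mathrm{con}}
\newcommand{\blk}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\title{An anonymous, stationary, monotone social welfare function satisfying restricted dominance: a short proof by tally marks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{DLR} proved that there is a real-valued social welfare function on $[0,1]^{\N}$ that is monotone, strongly anonymous and stationary, and satisfies Liminf-Restricted Dominance, hence restricted dominance. This note gives a shorter proof. For each threshold in a dense sequence, write down in tally marks how many generations fall below it, using the single digit $2$ if there are infinitely many. Read the resulting string as a decimal and change its sign. This function represents the ranking of Dubey et al., and the axioms follow from the usual rule for comparing decimals. No representation lemma is needed.

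\medskip
\noindent\emph{Keywords:} \texttt{Decimal Expansion,} \texttt{Restricted Dominance,} \texttt{Social Welfare Function,} \texttt{Stationarity,} \texttt{Strong Anonymity.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D63,} \texttt{D71,} \texttt{D90.}
\end{abstract}

\section{Introduction}\label{sec:1}

This note concerns a question raised by \citet[Remark 1]{ABM}. Their Proposition 2 shows that no monotone social welfare function (SWF) on infinite utility streams combines finite anonymity, stationarity, restricted dominance and limited discontinuity. They conjectured that the last of these axioms plays no essential part. \citet[Proposition 1]{DLR} refuted the conjecture with an SWF that meets two stronger requirements, strong anonymity and Liminf-Restricted Dominance. For the latter axiom, see \citet{AKZ22,AKZ25}.

Dubey et al.\ count the generations below each rational threshold and compare the sequences of counts lexicographically. The technical part of their proof turns this ranking into a real-valued function. It builds, by recursion, a family of intervals indexed by all finite sequences of counts, keeps track of their positions and lengths, and intersects nested closures. For a related problem on restricted utility domains, \citet{DL} use a second method, which goes back to \citet{Debreu}. They construct a countable family of profiles, prove that it separates the order, enumerate it, and sum weights over it.

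We show that this step can be replaced by writing down the decimal digits of the SWF. There are then no intervals or separating families to construct. A second benefit is that the formula reduces to a textbook jump function on constant streams, so the failure of limited discontinuity can be read off from it.

The ranking by threshold counts is due to \citet{DLR}, and so are the counting observations used to check the axioms. Our contribution is the formula, and its ingredients are classical. Representing a lexicographic order over a finite alphabet by a digit expansion is the idea behind Cantor's ternary set; see \citet{Knoblauch} and \citet{MMM} on lexicographic orders in utility theory. To handle infinitely many possible counts, we use the unary code with one extra word for infinity. This is an order-preserving prefix code of the kind studied by \citet{GM}. The proof relies on no result from these papers.

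Section \ref{sec:2} states the axioms. Section \ref{sec:3} gives the formula and the proof, and Section \ref{sec:4} concludes.

\section{Framework and definitions}\label{sec:2}

Let $\N=\{1,2,\ldots\}$, $Y=[0,1]$ and $X=Y^{\N}$. A stream $x\in X$ gives utility $x_t$ to generation $t$, and $x\ge y$ means that $x_t\ge y_t$ for all $t$. We use the notation
\[
x'=(x_2,x_3,\ldots),\qquad \ell(x)=\liminf_{t\to\infty}x_t,\qquad b_{\con}=(b,b,\ldots).
\]
Counts take values in $A=\{0<1<2<\cdots<\infty\}$, where $\infty+1=\infty$. An SWF is a map $W:X\to\R$. The axioms on $W$ are as follows.

\begin{definition}[Monotonicity]
$W(x)\ge W(y)$ whenever $x\ge y$.
\end{definition}

\begin{definition}[Strong and finite anonymity]
Strong anonymity requires $W(x_{\pi(1)},x_{\pi(2)},\ldots)=W(x)$ for all $x\in X$ and all bijections $\pi:\N\to\N$. Finite anonymity requires this only when $\pi$ moves finitely many points.
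\end{definition}

\begin{definition}[Restricted dominance]
$W(b_{\con})>W(a,b_{\con})$ whenever $a,b\in Y$ and $b>a$.
\end{definition}

\begin{definition}[Liminf-Restricted Dominance]
$W(x)>W(y)$ whenever $x$ and $y$ differ only in coordinate $i$ and $y_i<\min\{x_i,\ell(x)\}$.
\end{definition}

\begin{definition}[Stationarity]
Whenever $x_1=y_1$, the inequalities $W(x)\ge W(y)$ and $W(x')\ge W(y')$ are equivalent.
\end{definition}

\begin{definition}[Limited discontinuity]
The points at which $f_W(c)=W(c_{\con})$ is discontinuous do not form a dense subset of $[0,1]$.
\end{definition}

\section{A decimal counterexample}\label{sec:3}

Fix any sequence $(q_k)_{k\in\N}$ that is dense in $(0,1)$, with repetitions allowed, and let
\[
N_k(x)=|\{t\in\N: x_t<q_k\}|\in A.
\]
Write each count $n$ as a block of digits $\blk{n}$. A finite $n$ becomes $n$ ones followed by a zero, and $\infty$ becomes the digit $2$:
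\[
\blk{0}=0,\qquad \blk{1}=10,\qquad \blk{2}=110,\qquad \blk{3}=1110,\qquad\ldots,\qquad \blk{\infty}=2 .
\]
Place the blocks one after another behind a decimal point, and set
\begin{equation}\label{eq:W}
W(x)=-\,0.\blk{N_1(x)}\blk{N_2(x)}\blk{N_3(x)}\ldots
\end{equation}
Every block is finite and nonempty, so this defines a real number.\footnote{For example, take the thresholds $\frac12,\frac13,\frac23,\frac14,\frac24,\frac34,\ldots$ and the stream $x=(0.3,\,0.4,\,0.6,\,0.6,\,0.6,\ldots)$. The counts are $2,1,\infty,0,2,\infty,\ldots$, so $W(x)=-0.110\;10\;2\;0\;110\;2\ldots$}

\begin{proposition}\label{P1}
The SWF \eqref{eq:W} on $[0,1]^{\N}$ satisfies monotonicity, strong anonymity, Liminf-Restricted Dominance, restricted dominance, and stationarity.
\end{proposition}

\begin{proof}
Suppose that the counts of $x$ and $y$ first differ at index $k$, with $n=N_k(x)<N_k(y)$. The earlier blocks coincide, so the two $k$th blocks start at the same decimal place. If $N_k(y)=\infty$, then in that place $x$ has $0$ or $1$, while $y$ has $2$. Otherwise both blocks start with $n$ ones, after which $x$ has $0$ and $y$ has $1$. Decimals without the digit $9$ are strictly ordered by their first differing digit, so in both cases $W(x)>W(y)$. Thus:
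\begin{equation}\label{eq:rule}
\parbox{0.82\textwidth}{\emph{Two streams with the same counts have the same welfare. Otherwise, the stream with the smaller count at the first difference has strictly higher welfare.}}
\end{equation}

\noindent\textbf{Monotonicity.}
If $x\ge y$, then $N_k(x)\le N_k(y)$ for all $k$. By \eqref{eq:rule}, $W(x)\ge W(y)$, with strict inequality if some count differs.

\smallskip
\noindent\textbf{Strong anonymity.}
Permuting the generations changes no count.

\smallskip
\noindent\textbf{Liminf-Restricted Dominance.}
Let $x$ and $y$ differ only in coordinate $i$, with $y_i<\min\{x_i,\ell(x)\}$, and pick $q_k$ strictly between these two numbers. Then $N_k(x)$ is finite because $q_k<\ell(x)$, and $N_k(y)=N_k(x)+1$ because $y_i<q_k<x_i$. So $x\ge y$ and some count differs, which gives $W(x)>W(y)$. Restricted dominance is the case $x=b_{\con}$, $y=(a,b_{\con})$.

\smallskip
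\noindent\textbf{Stationarity.}
Let $x_1=y_1$. For each $k$, passing from $x',y'$ to $x,y$ either leaves both $k$th counts unchanged or adds $1$ to both. The map $n\mapsto n+1$ is strictly increasing on $A$, so the relation ($<$, $=$ or $>$) between the two counts stays the same. By \eqref{eq:rule}, $W$ ranks $x$ against $y$ exactly as it ranks $x'$ against $y'$.
\end{proof}

\begin{remark}\label{R1}
The formula shows directly that limited discontinuity fails. The $k$th block of $c_{\con}$ is the single digit $2$ if $c<q_k$, and the single digit $0$ otherwise. Hence
\[
f_W(c)=-2\sum_{k\,:\,q_k>c}10^{-k}.
\]
For every $c<q_k$ we have $f_W(q_k)-f_W(c)\ge 2\cdot 10^{-k}$, so $f_W$ jumps at each point of the dense sequence $(q_k)$.
\end{remark}

\begin{remark}\label{R2}
\citet{DLR} state their result in two parts. Their Lemma 1 asserts that some $\Phi:A^{\N}\to\R$ represents the lexicographic order. Their Proposition 1 asserts the axioms for $-\Phi(N_1(x),N_2(x),\ldots)$, where $(q_k)$ is a particular enumeration of the rationals in $(0,1)$. The proof above gives both parts. Its first paragraph applies to arbitrary sequences in $A$, so $\Phi(u)=0.\blk{u_1}\blk{u_2}\ldots$ is such a representation. For any other representation $\Phi$, rule \eqref{eq:rule} shows that $-\Phi(N_1(x),N_2(x),\ldots)$ ranks streams as $W$ does, and the five axioms depend only on the ranking.
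\end{remark}

\section{Conclusion}\label{sec:4}

The theorem of \citet{DLR}, and with it the negative answer to the conjecture of \citet{ABM}, follows from the single formula \eqref{eq:W}. Tally marks make a smaller count visible at the first differing digit. The digit $2$ records an infinite count in one decimal place, which leaves room for all later thresholds. With the counts written in this way, the usual order on the real numbers carries out the lexicographic comparison.

\begin{thebibliography}{9}

\bibitem[Asheim et~al.(2021)]{ABM}
Asheim, G.~B., Banerjee, K., and Mitra, T. (2021).
How stationarity contradicts intergenerational equity.
\emph{Economic Theory}, 72:423--444.

\bibitem[Asheim et~al.(2022)]{AKZ22}
Asheim, G.~B., Kamaga, K., and Zuber, S. (2022).
Maximal sensitivity under strong anonymity.
\emph{Journal of Mathematical Economics}, 103:102768.

\bibitem[Asheim et~al.(2025)]{AKZ25}
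Asheim, G.~B., Kamaga, K., and Zuber, S. (2025).
Exploring infinite population utilitarianism under strong anonymity.
\emph{Economic Theory}, 80:39--85.

\bibitem[Debreu(1954)]{Debreu}
Debreu, G. (1954).
Representation of a preference ordering by a numerical function.
In Thrall, R.~M., Coombs, C.~H., and Davis, R.~L., editors, \emph{Decision Processes}, pages 159--165. Wiley, New York.

\bibitem[Dubey and Laguzzi(2026)]{DL}
Dubey, R.~S. and Laguzzi, G. (2026).
A social welfare function satisfying anonymity and almost weak Pareto.
arXiv:2610.05253.

\bibitem[Dubey et~al.(2026)]{DLR}
Dubey, R.~S., Laguzzi, G., and Ruscitti, F. (2026).
The existence of anonymous, stationary, monotone social welfare functions satisfying restricted dominance: an answer to an open question in intergenerational equity.
arXiv:2610.38824.

\bibitem[Gilbert and Moore(1959)]{GM}
Gilbert, E.~N. and Moore, E.~F. (1959).
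Variable-length binary encodings.
\emph{Bell System Technical Journal}, 38:933--967.

\bibitem[Knoblauch(2000)]{Knoblauch}
Knoblauch, V. (2000).
Lexicographic orders and preference representation.
\emph{Journal of Mathematical Economics}, 34:255--267.

\bibitem[Mandler et~al.(2012)]{MMM}
Mandler, M., Manzini, P., and Mariotti, M. (2012).
A million answers to twenty questions: choosing by checklist.
\emph{Journal of Economic Theory}, 147:71--92.

\end{thebibliography}

\end{document}
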